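# Global Convergence of Stochastic Kantorovich Descent for Multi-Agent Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feedback law in which every agent of a collective takes a short step of random length down the Kantorovich potential, which is then recomputed. The transport cost is the Euclidean distance on $\mathbb R^d$ or a $C^1$ conformal deformation of it on a bounded region. Agents near their destinations overshoot, so a step can increase the distance to the target. We prove that the process nevertheless converges, for every compactly supported absolutely continuous target and every compactly supported initial measure, if the step sizes decrease to zero and are not summable. Any bounded, nonconstant law for the step length suffices. For a small constant step size $\epsilon$, the error decays exponentially up to a residual that vanishes with $\epsilon$, uniformly in time. The same bound holds in expectation for $N\ge\epsilon^{-d}$ agents. We also show that the fixed-step process of Krishnan and Martínez, which stops agents at the ends of transport rays, can cycle forever.

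## 1 Introduction

We consider a collective of agents with distribution $\mu_k$ that is to be steered to a target measure $\mu^*$ by feedback. When the transport cost is a distance, the Kantorovich potential $\phi_k$ from $\mu_k$ to $\mu^*$ is a natural feedback signal, because its local gradient gives each agent its optimal direction of travel. Krishnan and Martínez [1] built a distributed algorithm on this observation. Their agents estimate the potential, take a short step of random length, and repeat. For the Euclidean cost, the basic iteration is
$$X_{k+1}=X_k-\epsilon_kU_k\nabla\phi_k(X_k),\qquad X_k\sim\mu_k,\tag{1}$$
where the $U_k\in[0,1]$ are independent and identically distributed.

The potential does not tell an agent how far to go. Agents that have nearly arrived keep moving, and they can add error as fast as the others remove it. Their motion also changes the next potential for everyone. Convergence of (1) is therefore in question even with exact potentials and infinitely many agents. This paper proves it for absolutely continuous targets.

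**Related work.** Theorem 2 of [1] asserts convergence, at a fixed step size, for a version of (1) that stops agents at the ends of transport rays. Theorem 1 below is a counterexample to that statement. For finitely many agents, [1] supports approximate convergence by simulation.

With $U_k\equiv1$, iteration (1) is the particle form of Wasserstein GAN training with an optimal critic [2, 3]. Milne, Bilocq and Nachman [4] prove geometric decay as long as the step is shorter than the *minimal* transport distance. This condition fails once some of the mass has arrived. Malik and Huang [5] show that the iterates have subsequential limit curves as the step size vanishes, but not that these curves approach the target. General subgradient theory [6] yields only critical points, in a fixed finite dimension. For the quadratic cost the gradient also encodes the distance to travel, and the iteration follows a geodesic [7].

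Our proof uses three earlier ideas. Moreau envelopes serve as Lyapunov functions for subgradient methods in [8]. The approximate monotonicity of long transport rays is classical [9, 10]. The formula for the change of a Gaussian-smoothed entropy along a flow is taken from Aishwarya and Li [11].

**Contributions.** We work with $C^1$ conformal costs, compactly supported measures, an absolutely continuous target and a nonconstant step-length law. In this setting we prove global convergence of (1) for nonincreasing, vanishing, nonsummable step sizes. The target need not have a bounded density or a connected support, and the initial measure may be singular. The estimate is uniform over initial measures in a fixed ball and over all choices of plans and potentials. It tolerates an $L^1$ error of one step size in the target marginal, and it extends to $N\ge\epsilon^{-d}$ agents, uniformly in time.

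In the Euclidean case, suppose that the target density is bounded below on a convex support that contains the initial measure. Then any accuracy is reached, for small $\epsilon$, in $O(1/\epsilon)$ steps, with a constant independent of the accuracy. These results concern convergence to the target. We do not claim that the total distance traveled is optimal.

**Paper outline.** Section 2 fixes the setting. Section 3 treats the transport of measures and constructs a Lyapunov functional. Section 4 treats finitely many agents, and Section 5 concludes. The proofs are in the appendices.

## 2 Mathematical preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$ about the origin, and $\mathcal P(\Omega)$ for the probability measures on $\Omega$. Absolutely continuous measures are identified with their densities, and $\|\cdot\|_p$ is the $L^p$ norm. We abbreviate $\mathbb E[F\mathbf 1_E]$ to $\mathbb E[F;E]$. The letter $K$, and the constants implicit in $\lesssim$ and $O(\cdot)$, depend only on $d$ and on the objects $\xi$, $R$ and $U$ introduced next.

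### 2.2 Kantorovich formulation for conformal costs

**Assumption 1 (Cost, target and step length).**

1. The factor $\xi\in C^1(\mathbb R^d)$ satisfies $\xi\ge1$ and is constant outside $B_R$. The cost $c(x,y)$ is the infimum of $\int\xi(\gamma)|\dot\gamma|$ over curves in $\mathbb R^d$ from $x$ to $y$.
2. The target $\mu^*\in\mathcal P(B_R)$ has a density $\rho^*$.
3. The random variable $U$ takes values in $[0,1]$ and is not almost surely constant.

This assumption is in force throughout. The bound $\xi\ge1$ is a normalization, and $R$ may be enlarged to accommodate any compactly supported initial measure. Let $\Omega=B_{R+1}$, let $D$ be its $c$-diameter, and set
$$m=\mathbb EU,\qquad \alpha=\frac{3m}{4D}.$$

Minimizing geodesics exist by the Hopf–Rinow theorem for length spaces. When parametrized by $c$-arclength they minimize $\int\xi^2|\dot\gamma|^2$, so they satisfy $(\xi^2\dot\gamma)'=\nabla\xi/\xi$. Hence
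$$|\dot\gamma|=1/\xi(\gamma),\qquad|\dot\gamma(t)-\dot\gamma(0)|\lesssim t.\tag{2}$$

Let $\mathrm{Lip}_c$ be the set of functions on $\mathbb R^d$ that are 1-Lipschitz for $c$. Equivalently, they are Lipschitz with $|\nabla g|\le\xi$ almost everywhere. For $\mu,\nu\in\mathcal P(\Omega)$, Kantorovich duality [12, Ch. 5] states that
$$C(\mu,\nu):=\min_{X\sim\mu,\,Y\sim\nu}\mathbb E\,c(X,Y)=\max_{\phi\in\mathrm{Lip}_c}\int\phi\,d(\mu-\nu).$$
A maximizer is a Kantorovich potential. For any potential and any optimal coupling, $\phi(X)-\phi(Y)=c(X,Y)$ almost surely. We write $W(\mu)=C(\mu,\mu^*)$.

## 3 Iterative transport of measures

### 3.1 The descent process

In the process of [1], an agent at $x$ moves to a uniformly distributed point of
$$\mathcal M^\epsilon_k(x)=\operatorname*{arg\,min}_{c(x,y)\le\epsilon}\ \{c(x,y)+\phi_k(y)\}.\tag{3}$$

**Theorem 1 (A cycle at every fixed step size).** *Let $c$ be Euclidean and $\mu^*$ uniform on $[0,1]^d$. For every $\epsilon>0$ and every integer $n\ge1/\epsilon$, process (3) on $[0,1]^d$ has an orbit of absolutely continuous measures with period two and $W(\mu_k)=1/(6n)$ for all $k$.*

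We therefore look for convergence as the step size tends to zero. We analyze the plain gradient step, which needs no knowledge of where a ray ends.

**Definition 1 (Descent step).** Let $\mu\in\mathcal P(\Omega)$ and $0<\epsilon\le1$. Choose a probability measure $\nu\ll\mu^*$ with $\|\nu-\mu^*\|_1\le\epsilon$. Choose a potential $\phi$ and an optimal coupling $(X,Y)$ from $\mu$ to $\nu$, and put $\ell=c(X,Y)$.

- If $\ell>0$, let $v$ be the initial velocity of a measurably chosen minimizing geodesic from $X$ to $Y$, parametrized by $c$-arclength.
- If $\ell=0$, let $v=-\nabla\phi(Y)/\xi(Y)^2$, which exists almost surely.

With $U$ independent of $(X,Y,v)$, the law $\mu^+$ of $X+\epsilon Uv$ is a *descent step of size $\epsilon$* from $\mu$.

The choice $\nu=\mu^*$ corresponds to exact potentials. Wherever $\phi$ is differentiable at $X$, we have $v=-\nabla\phi(X)/\xi(X)^2$ by Lemma 1 below. The definition thus extends (1) to conformal costs and singular measures. For the Euclidean cost and uniform $U$, it agrees with (3) at points of differentiability whose ray continues for a distance at least $\epsilon$. The two updates can differ elsewhere.

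One part of our main result needs a further hypothesis.

**Assumption 2 (Convex support).** We have $\xi\equiv1$, the support $S$ of $\mu^*$ is convex, $\rho^*$ is bounded below on $S$ by a positive constant, and the initial measure is supported in $S$.

**Theorem 2 (Global convergence).** *Let $\mu_0\in\mathcal P(\Omega)$, and let $\mu_{k+1}$ be any descent step of size $\epsilon_k$ from $\mu_k$, where $(\epsilon_k)$ is nonincreasing. For every $\eta>0$ there is $\bar\epsilon>0$, depending only on $\eta$ and the data in Assumption 1, such that the following hold.*

*(a) If $\epsilon_0\le\bar\epsilon$, then for all $k$,*
$$W(\mu_k)\le\exp\Big(-\alpha\sum_{i<k}\epsilon_i\Big)W(\mu_0)+\eta.$$

*(b) If $\epsilon_k\to0$ and $\sum_k\epsilon_k=\infty$, then $W(\mu_k)\to0$.*

*(c) If Assumption 2 holds and $\epsilon_k\equiv\epsilon\le\bar\epsilon$, then $W(\mu_k)\le\eta$ for some $k\le K_*W(\mu_0)^{1/(d+2)}/\epsilon$. The constant $K_*$ depends only on the data in Assumption 1.*

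The order $1/\epsilon$ in (c) is optimal, since one step changes $W$ by at most $\epsilon$. The variance of $U$ may be arbitrarily small. Taking $U\in\{0,1\}$ covers agents that use a fixed step length and are activated at random.

### 3.2 A Lyapunov functional

The cost $W$ is not a Lyapunov function. For example, if $\xi\equiv1$ and $\mu=\mu^*$, then $\phi(x)=x_1$ is a potential and gives $W(\mu^+)=m\epsilon$. We correct $W$ by two small terms. A Dirichlet penalty makes it insensitive to agents that have arrived. An entropy term accounts for thin, dense layers of agents, which the penalized cost cannot resolve.

Fix a descent step. We first record the geometry of its rays.

**Lemma 1 (Transport rays).** *We have $\mu^+\in\mathcal P(\Omega)$. Moreover, the following hold outside a null set.*

*(a) The vector $\hat v=-\nabla\phi(Y)/\xi(Y)^2$ satisfies $|v-\hat v|\lesssim\ell$. If $\phi$ is differentiable at $X$, then $v=-\nabla\phi(X)/\xi(X)^2$.*

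*(b) For $g\in\mathrm{Lip}_c$, put $\Delta_g=\ell-g(X)+g(Y)\ge0$. For $0\le t\le\ell$,*
$$g(X+tv)-g(X)+t\le\Delta_g+Kt^2.$$

*(c) If $0<s\le1$ and two realizations have $\ell,\ell'\ge s$, then*
$$(v-v')\cdot(X-X')\ge-K\big(|X-X'|^2/s+s^2\big).$$

Let $Z\sim\mathcal N(0,r^2I)$ be independent of the step, let $G$ be its density, and put $\tilde X=X+Z$. Define
$$\langle f,g\rangle_*=\int\frac{\nabla f\cdot\nabla g}{\xi^2}\,d\mu^*,\qquad\|g\|_*^2=\langle g,g\rangle_*.$$
The penalized cost is
$$V(\mu)=\max_{g\in\mathrm{Lip}_c}\Big\{\int g\,d(\mu*G-\mu^*)-\frac\delta2\|g\|_*^2\Big\}.\tag{4}$$
The maximum is attained, by the Arzelà–Ascoli theorem and weak lower semicontinuity. Since $\|g\|_*\le1$ on $\mathrm{Lip}_c$, we have $|V-W|\lesssim r+\delta$.

The penalty is weighted by the target for the following reason. Along a short ray, the velocity at $X$ nearly equals the velocity at $Y$, and the law of $Y$ is essentially $\mu^*$. The flux of agents that have arrived is therefore approximately linear in $\nabla\phi$, however irregular $\mu$ may be.

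**Lemma 2 (Variation of the penalized cost).** *Let $0<\kappa<1$, $\epsilon\le\kappa r$ and $\delta=r/\kappa^2\le\Lambda\le1$. Suppose that*
$$\|(\xi^{-2}\rho^*)*G-\xi^{-2}\rho^*\|_1\le\kappa^2.$$
*Let $g$ attain $V(\mu^+)$, and define*
$$a=1+\nabla g(\tilde X)\cdot v,\qquad b=\nabla g(Y)\cdot\hat v,\qquad\mathcal D=\|g\|_*^2+\mathbb E[1+b;\ell>\Lambda].$$
*Then $\mathbb E\Delta_g\lesssim\delta$, $\ \mathcal D\ge\max\{\|g\|_*^2,\ \tfrac34\mathbb P(\ell>\Lambda)-\epsilon\}$, and*
$$V(\mu^+)-V(\mu)\le\epsilon m\big(-\mathcal D+\mathbb E[a;\ell>\Lambda]\big)+K\epsilon\big(\kappa+\mathbb P(\kappa r<\ell\le\Lambda)\big).$$

The term containing $a$ measures the failure of $g$ to decrease at full rate at the start of a long ray. To control it, fix a density threshold $L\ge1$ and set
$$H(\mu)=\int\Phi(\mu*G),\qquad\Phi(y)=(y+L)\log(1+y/L)-y.$$
Then $\Phi''(y)=1/(y+L)$ and $0\le H\le\log(1+\|G\|_\infty)$.

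Let $\rho_t$ be the density of $\tilde X_t=X+tv+Z$. Put $w_t=\rho_t/(\rho_t+L)$ and $w=w_0(\tilde X)$, so that $w$ is close to one in dense regions. Define
$$\bar v=\mathbb E[v\mid\tilde X],\qquad\sigma=\tfrac1r\mathbb E[v\cdot Z\mid\tilde X],\qquad\mathcal A=\mathbb E[w|v-\bar v|^2],\qquad\mathcal B=\mathbb E[w|\sigma|].$$
In dense regions, $\mathcal A$ measures the disagreement of nearby velocities, and $\mathcal B$ measures how fast the motion changes the density.

**Lemma 3 (Entropy dissipation).** *Let $\epsilon\le r\le s\le1$ and $q=\sup_{0\le t\le\epsilon}\mathbb E[w_t(\tilde X_t);\ell<s]$. Then*
$$H(\mu^+)-H(\mu)\le-\frac{\epsilon^2}{Kr^2}(\mathcal A+\mathcal B^2)+K\frac\epsilon r\Big(\frac{\epsilon^2}{r^2}+\frac rs+\frac{s^2}r+\sqrt q\Big),\tag{5}$$
$$q^2\le e^{4s^2/r^2}\Big(L^{-1/2}+\int(\rho^*-\sqrt L)_++\epsilon\Big).\tag{6}$$

The term $\mathcal B^2$ in (5) is the only place where the randomness of $U$ is used. Regions of moderate density are handled by a fact about Lipschitz functions.

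**Lemma 4 (Near-maximal descent).** *Let $f:\mathbb R^d\to\mathbb R$ be 1-Lipschitz for the Euclidean distance, and let $\beta>0$. With $\sup\emptyset=0$, define*
$$\theta(x)=\sup\{1+e\cdot\nabla f(x):\ |e|=1,\ f(x+e)-f(x)+1<\beta\}.$$
*Then $\int_Q\theta\lesssim\sqrt\beta$ for every axis-parallel unit cube $Q$.*

**Lemma 5 (Descent on long rays).** *In the setting of Lemmas 2 and 3, put $T=r/\kappa^3$ and $\tau=\Lambda/\max\xi$. If $T\le\min\{s,\tau\}$, then*
$$\mathbb E[a;\ell>\Lambda]\lesssim\kappa+q+\kappa^{-3}(\sqrt{\mathcal A}+\mathcal B)+L\sqrt{T/\tau+\tau}.$$

A multiple of $H$ absorbs the terms in $\mathcal A$ and $\mathcal B$. Rays of intermediate length remain, and we remove them by averaging over disjoint ranges of lengths.

**Theorem 3 (Lyapunov inequality).** *Let $\Gamma(y)=\alpha y$. For every $\eta>0$ and all sufficiently small $\epsilon_*>0$, there is a functional $\mathcal F$ on $\mathcal P(\Omega)$ with $|\mathcal F-W|\le\sqrt{\epsilon_*}$ such that every descent step of size $\epsilon\in[\epsilon_*/2,\epsilon_*]$ satisfies*
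$$\mathcal F(\mu^+)\le\mathcal F(\mu)-\epsilon\,\Gamma(W(\mu))+\epsilon\eta.\tag{7}$$
*Under Assumption 2, and for $\mu$ supported in $S+B_\epsilon$, one may instead take $\Gamma(y)=\alpha'y^{(d+1)/(d+2)}$, with $\alpha'>0$ independent of $\eta$.*

## 4 Multi-agent implementation

### 4.1 Convergence with finitely many agents

Let $\hat\mu_k$ be the empirical measure of $N$ agents at $x_1(k),\dots,x_N(k)\in\Omega$. Apply Definition 1 to $\hat\mu_k$, with all choices measurable functions of the past. Independently of the others, agent $i$ draws $v_i$ from the law of $v$ given $X=x_i(k)$, draws an independent copy $U_i$ of $U$, and sets
$$x_i(k+1)=x_i(k)+\epsilon U_iv_i.\tag{8}$$

**Theorem 4 (Uniform-in-time convergence of the collective).** *For every $\eta>0$ there is $\bar\epsilon>0$ such that, for $\epsilon\le\bar\epsilon$, $N\ge\epsilon^{-d}$ and any initial positions in $\Omega$,*
$$\mathbb E\,W(\hat\mu_k)\le e^{-\alpha\epsilon k}\,W(\hat\mu_0)+\eta\qquad\text{for all }k.$$
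*Under Assumption 2, the first $k$ with $W(\hat\mu_k)\le\eta$ has expectation at most $K_*W(\hat\mu_0)^{1/(d+2)}/\epsilon$.*

In particular, the step size can be $N^{-1/d}$, the order of the spacing between agents. With this choice, $\limsup_k\mathbb EW(\hat\mu_k)\to0$ as $N\to\infty$.

### 4.2 Multi-agent transport algorithm

For the Euclidean cost, $d\ge2$ and distinct positions, the update can be expressed through weighted Voronoi cells, as in [13]. Given weights $\phi^1,\dots,\phi^N$, let
$$\mathcal V_i=\{y:\ |y-x_i|-\phi^i\le|y-x_j|-\phi^j\ \text{ for all }j\}.$$

> **Algorithm 1: Multi-agent stochastic Kantorovich descent**
>
> **Input:** Target $\mu^*$, step size $\epsilon<1$, law of $U$.
>
> **At each stage:**
> 1. Adjust the weights until $|N\mu^*(\mathcal V_i)-1|\le\epsilon$ for all $i$.
> 2. Each agent $i$ draws $Y_i$ from $\mu^*(\cdot\mid\mathcal V_i)$ and draws $U_i$.
> 3. Each agent $i$ moves to $x_i+\epsilon U_i(Y_i-x_i)/|Y_i-x_i|$.

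The cells overlap in null sets, and duality provides weights that balance them exactly. For any weights accepted in line 1, the measure $\nu=\frac1N\sum_i\mu^*(\cdot\mid\mathcal V_i)$ satisfies $\|\nu-\mu^*\|_1\le\epsilon$. The plan that sends $x_i$ onto $\mu^*(\cdot\mid\mathcal V_i)$ is optimal for $\nu$, because it minimizes $|y-x_i|-\phi^i$ for each $y$. Positions remain distinct almost surely. Algorithm 1 is therefore an instance of (8), and Theorem 4 applies.

**Remark 1 (Inner and outer iterations).** The test in line 1 and the motion in lines 2–3 use only the agent's own cell. Theorem 4 thus gives a local accuracy requirement for the inner computation. It does not bound the number of communication rounds needed to meet that requirement. It also does not cover the discretization by unweighted cells used in [1].

## 5 Conclusion

With randomized, slowly vanishing steps, descent along recomputed Kantorovich potentials converges to any compactly supported absolutely continuous target. A small constant step gives approximate convergence for all time, including for large finite collectives. The proof gives no useful rate for the residual error as a function of $\epsilon$. It also leaves open deterministic step lengths, singular targets, and the stopped process (3) with vanishing step sizes.

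## Appendix A: Proofs of Lemmas

### A.1 Proof of Lemma 1

We have $|v|\le1$, so the new point lies in $\Omega$ if $X\in B_R$. Otherwise the geodesic is straight until it first meets $B_R$, at a point $y$. The new point then lies on the segment $[X,y]$ or within distance one of $y$. In both cases it lies in $\Omega$.

*(a), (b)* The case $\ell=0$ is immediate. For $\ell>0$, let $\gamma$ be the chosen geodesic. Then
$$g(\gamma(t))\le g(Y)+\ell-t=g(X)-t+\Delta_g,$$
and $|\gamma(t)-X-tv|\lesssim t^2$ by (2). This proves (b).

Since $\Delta_\phi=0$ and $\phi\in\mathrm{Lip}_c$, we have $\phi(\gamma(t))=\phi(X)-t$. At an endpoint where $\phi$ is differentiable, it follows that $\nabla\phi\cdot\dot\gamma=-1$. As $|\nabla\phi|\le\xi$ and $|\dot\gamma|=1/\xi$, this forces $\dot\gamma=-\nabla\phi/\xi^2$. Differentiability at $Y$ holds almost surely, so (2) gives (a).

*(c)* Put $h=X'-X$. If $|h|>s$, the left side is at least $-2|h|\ge-2|h|^2/s$. If $|h|\le s$, part (b) gives
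$$\begin{aligned}\phi(X')-\phi(X)&\le c(X+sv,X')-s+Ks^2\\&\le\xi(X)|sv-h|-s+Ks^2\\&\le-\xi(X)^2v\cdot h+K(|h|^2/s+s^2).\end{aligned}$$
The last line uses $\xi(X)|v|=1$ and $\sqrt{s^2+y}\le s+y/(2s)$. Add the same inequality with the realizations exchanged, and use $|\xi(X)^2-\xi(X')^2|\lesssim|h|$. ∎

### A.2 Proof of Lemma 2

The set $\mathrm{Lip}_c$ is convex. Optimality of $g$ therefore gives, for every $f\in\mathrm{Lip}_c$,
$$\delta\langle g,f-g\rangle_*\ge\int(f-g)\,d(\mu^+*G-\mu^*)\ge\int(f-g)\,d(\mu-\nu)-Kr.\tag{9}$$
For $f=\phi$, the last integral equals $\mathbb E\Delta_g\ge0$. Hence
$$\mathbb E\Delta_g\lesssim\delta,\qquad\langle g,\phi\rangle_*\ge\|g\|_*^2-K\kappa^2.$$
Since $Y\sim\nu$ and $\|\nu-\mu^*\|_1\le\epsilon$, we obtain
$$\mathbb Eb\le-\langle g,\phi\rangle_*+\epsilon\le-\|g\|_*^2+K\kappa.\tag{10}$$
Also $|b|\le|\nabla g(Y)|/\xi(Y)\le1$, so $\mathbb Eb^2\le\|g\|_*^2+\epsilon$. The bounds on $\mathcal D$ follow from $1+b\ge0$ and $1+b+b^2\ge3/4$.

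Let $\psi=g*G$. Then $|\psi-g|\lesssim r$, $|\nabla^2\psi|\lesssim1/r$ and $|\nabla\psi|\le(1+Kr)\xi$. Taking $f=\psi/(1+Kr)$ in (9) gives $\langle g,\psi-g\rangle_*\ge-K\kappa^2$. By Jensen's inequality and the hypothesis on $r$,
$$\|\psi\|_*^2\le\int|\nabla g|^2\,\big((\xi^{-2}\rho^*)*G\big)\le\|g\|_*^2+K\kappa^2.$$
Consequently,
$$\|\psi-g\|_*^2=\|\psi\|_*^2-\|g\|_*^2-2\langle g,\psi-g\rangle_*\lesssim\kappa^2.\tag{11}$$

Using $g$ as a competitor for $V(\mu)$ gives
$$V(\mu^+)-V(\mu)\le\mathbb E[\psi(X+\epsilon Uv)-\psi(X)]\le\epsilon m\,\mathbb E[\nabla\psi(X)\cdot v]+K\epsilon\kappa.$$
We compare $\nabla\psi(X)\cdot v$ with $b$ on three events.

- On $\{\ell\le\kappa r\}$, Lemma 1(a) and $|X-Y|\le\ell$ bound the difference by $K\kappa+|\nabla\psi(Y)-\nabla g(Y)|$. By (11), this has expectation $O(\kappa)$.
- On $\{\kappa r<\ell\le\Lambda\}$, the difference is at most $K$.
- On $\{\ell>\Lambda\}$, the difference equals $\mathbb E[a\mid X,Y,v]-(1+b)$.

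Adding these contributions to (10) proves the claim. ∎

### A.3 Proof of Lemma 3

*(i) A common step length.* Put $H_t=\int\Phi(\rho_t)$, $X_t=X+tv$, and
$$\bar v_t(z)=\mathbb E[v\mid\tilde X_t=z]=\frac{\mathbb E[v\,G(z-X_t)]}{\rho_t(z)}.$$
Then $\partial_t\rho_t=-\nabla\cdot(\rho_t\bar v_t)$. As in [11], differentiating the quotient gives
$$\nabla\cdot\bar v_t(z)=r^{-2}\operatorname{tr}\operatorname{Cov}(v,X_t\mid\tilde X_t=z).$$
Let $\Pi(y)=\int_0^yu/(u+L)\,du$. Two integrations by parts, justified by Gaussian decay, yield
$$H_t'=-\int\Pi(\rho_t)\,\nabla\cdot\bar v_t=-\frac1{2r^2}\mathbb E\Big[p_t\big(t|v-v'|^2+(v-v')\cdot(X-X')\big)\Big].$$
Here primed random variables form a conditionally independent copy given $\tilde X_t$, and $p_t$ is $\Pi(\rho_t)/\rho_t$ evaluated at $\tilde X_t$. Since $u/(u+L)$ is increasing and concave, $w_t(\tilde X_t)/2\le p_t\le w_t(\tilde X_t)$.

For $t\le\epsilon$ we have $|X-X'|\le|Z|+|Z'|+2\epsilon$, so $\mathbb E|X-X'|^2\lesssim r^2$. Apply Lemma 1(c) when $\ell,\ell'\ge s$. Otherwise use the bound $2|X-X'|$ and the Cauchy–Schwarz inequality. This gives
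$$H_t'\le-\frac{t\mathcal A_t}{2r^2}+\frac Kr\Big(\frac rs+\frac{s^2}r+\sqrt q\Big),\qquad\mathcal A_t=\mathbb E\big[w_t(\tilde X_t)|v-\bar v_t(\tilde X_t)|^2\big].$$

Write $j_t=\mathbb E[vG(\cdot-X_t)]$ and $e_t=\mathbb E[|v|^2G(\cdot-X_t)]$. Then
$$\mathcal A_t=\int\frac{\rho_te_t-|j_t|^2}{\rho_t+L}.$$
Because $|j_t|,e_t\le\rho_t$, the integrand has uniformly bounded partial derivatives in $(\rho_t,j_t,e_t)$. The time derivatives of these three functions have $L^1$ norm $O(1/r)$. Thus $|\mathcal A_t-\mathcal A|\lesssim t/r$, and integration gives
$$\mathbb EH_{\epsilon U}-H(\mu)\le-\frac{\epsilon^2\mathbb EU^2}{4r^2}\mathcal A+K\frac\epsilon r\Big(\frac{\epsilon^2}{r^2}+\frac rs+\frac{s^2}r+\sqrt q\Big).\tag{12}$$

*(ii) Mixing of step lengths.* The density of $\mu^+*G$ is $\rho^+=\mathbb E\rho_{\epsilon U}$. Taylor's formula for $\Phi$ gives
$$I:=\mathbb EH_{\epsilon U}-H(\mu^+)\ge\frac12\mathbb E\int\frac{(\rho_{\epsilon U}-\rho^+)^2}{L+\rho_{\epsilon U}+\rho^+}.$$
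Since $Lw_0^2\le\rho_0$, the Cauchy–Schwarz inequality implies $\mathbb E\int w_0|\rho_{\epsilon U}-\rho^+|\le\sqrt{6I}$.

Let $\dot\rho=\partial_t\rho_t|_{t=0}$. Then $r\dot\rho(\tilde X)=\rho_0(\tilde X)\sigma$, so $r\int w_0|\dot\rho|=\mathcal B$. Moreover,
$$\|\rho_{\epsilon U}-\rho^+-\epsilon(U-m)\dot\rho\|_1\lesssim\epsilon^2/r^2.$$
It follows that
$$\frac\epsilon r\,\mathbb E|U-m|\,\mathcal B\le\sqrt{6I}+K\frac{\epsilon^2}{r^2}.$$
As $\mathbb E|U-m|>0$, we get $I\ge\epsilon^2\mathcal B^2/(Kr^2)-K\epsilon^4/r^4$. Together with (12), this proves (5).

*(iii) Short rays.* On $\{\ell<s\}$ we have $\tilde X_t=Y+y+Z$ with $|y|\le2s$. The ratio $G(\cdot-y)/G$ has $L^2(G)$ norm $e^{|y|^2/(2r^2)}$. Conditioning on $(X,Y,v)$ and applying the Cauchy–Schwarz and Jensen inequalities gives
$$\mathbb E[w_t(\tilde X_t);\ell<s]^2\le e^{4s^2/r^2}\,\mathbb Ew_t(Y+Z).$$
Replace the law of $Y$ by $\mu^*$, at a cost of $\epsilon$, and split $\rho^*$ at height $\sqrt L$. The lower part contributes at most $\sqrt L\int w_t\le L^{-1/2}$. The upper part contributes at most its mass. This proves (6). ∎

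### A.4 Proof of Lemma 4

Since $\theta\le2$, we may assume $\beta\le1$. Define
$$F(x)=\min_y\Big\{f(y)+\tfrac12\big(1+|x-y|^2\big)\Big\},\qquad u=F-f\ge0.$$
The function $F$ is 1-Lipschitz, and $F-|x|^2/2$ is concave. Where $F$ is differentiable, the minimizer is $x-\nabla F(x)$. Therefore
$$u\ge\tfrac12(1-|\nabla F|)^2\quad\text{almost everywhere.}\tag{13}$$

Let $f$ and $F$ be differentiable at $x$, and let $e$ be admissible in the definition of $\theta(x)$. Taking $y=x+e$ shows that $u(x)<\beta$ and gives the first inequality below. Concavity gives the second:
$$F(x+z)\le F(x)+\beta-e\cdot z+\tfrac12|z|^2,\qquad F(x-z)\le F(x)-\nabla F(x)\cdot z+\tfrac12|z|^2.$$
Add them with $z=\pm t\mathbf e_i$, where $t=\sqrt\beta$ and $\mathbf e_i$ is a coordinate vector. This yields
$$t\,|(e+\nabla F(x))\cdot\mathbf e_i|\le2F(x)-F(x+t\mathbf e_i)-F(x-t\mathbf e_i)+2t^2=:R_i(x).$$
The function $R_i$ is nonnegative everywhere. The integral of the second difference over $Q$ reduces to integrals, over two slabs of width $t$, of a function bounded by $t$. Hence $\int_QR_i\le4t^2$. Since $|\nabla f|\le1$,
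$$\theta\le\frac1t\sum_iR_i+(1-\nabla F\cdot\nabla f)\mathbf 1_{\{u<\beta\}}.$$

It remains to integrate the last term, which is nonnegative. Write
$$1-\nabla F\cdot\nabla f=(1-|\nabla F|^2)+\nabla F\cdot\nabla u.$$
By (13), the first summand is $O(\sqrt\beta)$ on $\{u<\beta\}$. Let $\zeta\ge\mathbf 1_Q$ be a fixed smooth cutoff with compact support, and put $h=(\beta-u)_+$. The distributional Laplacian of $F$ is at most $d$, so
$$\int_{\{u<\beta\}}\zeta\,\nabla F\cdot\nabla u=-\int\nabla F\cdot\nabla(\zeta h)+\int h\,\nabla F\cdot\nabla\zeta\le d\int\zeta h+\int h|\nabla\zeta|\lesssim\beta.$$
Combining these bounds proves the lemma. ∎

### A.5 Proof of Lemma 5

We have $|a|\le K$. Also $a\ge1-\xi(\tilde X)/\xi(X)\ge-K|Z|$. Hence
$$\mathbb E[a;\ell>\Lambda]\le\mathbb E[wa]+\mathbb E[(1-w)a;\ell>\Lambda]+Kr.\tag{14}$$
By Lemma 2, $\mathbb E\Delta_g+\mathbb E|Z|\lesssim\kappa T$.

*(i) Dense regions.* For $|u|\le1$, define
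$$\Psi(z,u)=\frac1T\int_0^T\big(g(z+tu)-g(z)\big)\,dt.$$
This function is bounded by $KT$ and is $KT$-Lipschitz in $u$. Almost surely,
$$a=\frac{g(\tilde X+Tv)-g(\tilde X)+T}T-v\cdot\nabla_z\Psi(\tilde X,v).$$
The first term is always at most $K$. On $\{\ell\ge s\}$, Lemma 1(b) bounds it by $(\Delta_g+K|Z|+KT^2)/T$. Its contribution to $\mathbb E[wa]$ is therefore at most $K(\kappa+T+q)$.

For the second term, put $\bar Z=\mathbb E[Z\mid\tilde X]$. Then $\nabla w_0(\tilde X)=-w(1-w)\bar Z/r^2$. Gaussian integration by parts in $Z$ gives
$$r^2\,\mathbb E[w\,v\cdot\nabla_z\Psi]=\mathbb E[w\Psi\,v\cdot Z]+\mathbb E[w(1-w)\Psi\,v\cdot\bar Z],$$
with $\Psi$ evaluated at $(\tilde X,v)$.

In the first expectation on the right, replace $\Psi(\tilde X,v)$ by $\Psi(\tilde X,\bar v)$. By the Cauchy–Schwarz inequality, the error is $O(Tr\sqrt{\mathcal A})$. Conditioning on $\tilde X$ bounds what remains by $KTr\mathcal B$. For the second expectation, the identity
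$$v\cdot\bar Z=r\sigma+(v-\bar v)\cdot\bar Z-\mathbb E[(v-\bar v)\cdot Z\mid\tilde X]$$
gives the same bounds. Since $T/r=\kappa^{-3}$,
$$\mathbb E[wa]\lesssim\kappa+T+q+\kappa^{-3}(\sqrt{\mathcal A}+\mathcal B).\tag{15}$$

*(ii) Regions of moderate density.* Let $E=\{\ell>\Lambda,\ \Delta_g\le T,\ |Z|\le T\}$. By Markov's inequality, the rest of $\{\ell>\Lambda\}$ has probability $O(\kappa)$.

Cover $\Omega+B_1$ by a grid of cubes $Q$ of side $\tau$, with total volume $O(1)$. Let $\xi_Q$ be the maximum of $\xi$ on the concentric cube $3Q$. Then $g/\xi_Q$ is 1-Lipschitz on $3Q$, and its restriction to $3Q$ extends to a 1-Lipschitz function on $\mathbb R^d$.

Suppose that $E$ occurs and $\tilde X\in Q$. Then $|\xi_Q-\xi(X)|\lesssim\tau$, and $e=\xi(X)v$ is a unit vector. Lemma 1(b), with $t=\xi(X)\tau\le\Lambda$, gives
$$\frac{g(\tilde X+\tau e)-g(\tilde X)}{\tau\xi_Q}+1<\beta:=K(T/\tau+\tau).$$
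Apply Lemma 4 on each cube, after rescaling by $\tau$. We obtain a function $\theta\ge0$, supported on the cubes, with $\int\theta\lesssim\sqrt\beta$ and $a\le\theta(\tilde X)+K\tau$ on $E$. Because $(1-w_0)\rho_0\le L$,
$$\mathbb E[(1-w)a;\ell>\Lambda]\lesssim\kappa+\tau+L\sqrt\beta.$$
Combine this with (14) and (15), and use $r\le T\le\tau\le L\sqrt\tau$. ∎

## Appendix B: Proofs of Theorems

### B.1 Proof of Theorem 1

Let $z(x)=\operatorname{dist}(nx_1,2\mathbb Z)\in[0,1]$, and let $\mu_0$ have density $2(1-z)$. Consider a segment parallel to the first axis along which $z$ runs from $0$ to $1$. On it, the monotone map onto the uniform density increases $z$, because $1-(1-z)^2\ge z$. By duality, $\phi_0=-z/n$ is a potential, and
$$W(\mu_0)=\frac1n\Big(\frac12-\frac13\Big)=\frac1{6n}.$$

For almost every $x$, the set (3) is the part of this segment between $x$ and $\{z=1\}$, since its length is at most $1/n\le\epsilon$. Thus $1-z(X_1)=U(1-z(X_0))$, with $U$ uniform. On each segment, $1-z(X_0)$ has density $2y$. The product therefore has density $\int_y^12\,dy'=2(1-y)$, so $\mu_1$ has density $2z$.

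The same argument with $z$ replaced by $1-z$ gives $W(\mu_1)=1/(6n)$ and $\mu_2=\mu_0$. ∎

### B.2 Proof of Theorem 3

*(i) One range of lengths.* Fix $\kappa\in(0,1)$ and $n\ge1$, and put $M=n\kappa^{-8}$. Choose $L\ge M^4$ so large that
$$e^{4M^4}\Big(L^{-1/2}+\int(\rho^*-\sqrt L)_+\Big)\le\tfrac12M^{-8}.$$
Set
$$r=M\epsilon_*,\quad\delta=\frac r{\kappa^2},\quad T=\frac r{\kappa^3},\quad s=M^2r,\quad\tau=\frac{L^2T}{\kappa^2},\quad\Lambda=\tau\max\xi.$$
All these lengths are fixed multiples of $\epsilon_*$. In particular, $n'=\Lambda/\epsilon_*>n$ does not depend on $\epsilon_*$.

For small $\epsilon_*$, Lemmas 2, 3 and 5 apply to every step of size $\epsilon\in[\epsilon_*/2,\epsilon_*]$. We also have $q\le M^{-4}$, $s^2/r\le M^{-2}$ and $L\sqrt{T/\tau+\tau}\le2\kappa$. Note that $\kappa r\ge n\epsilon_*$ and
$$\kappa^{-3}(\sqrt{\mathcal A}+\mathcal B)\le\kappa+\kappa^{-7}(\mathcal A+\mathcal B^2).$$
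Writing $\pi=\mathbb P(n\epsilon_*<\ell\le n'\epsilon_*)$, the lemmas give
$$V(\mu^+)-V(\mu)\le-\epsilon m\mathcal D+K\epsilon\big(\kappa+\pi+\kappa^{-7}(\mathcal A+\mathcal B^2)\big),$$
$$H(\mu^+)-H(\mu)\le\frac{\epsilon^2}{r^2}\big(-K^{-1}(\mathcal A+\mathcal B^2)+K\kappa^8\big).$$
Let $\mathcal F_n=V+\Theta H$, where $\Theta=K_1\kappa^{-7}r^2/\epsilon_*$. For a large enough $K_1$, independent of $n$ and $\kappa$, the terms in $\mathcal A+\mathcal B^2$ have nonpositive sum. Hence
$$\mathcal F_n(\mu^+)-\mathcal F_n(\mu)\le-\epsilon m\mathcal D+K\epsilon(\kappa+\pi).\tag{16}$$
For fixed $n$ and $\kappa$, the difference $|\mathcal F_n-W|$ is at most a constant times $\epsilon_*\log(1/\epsilon_*)$. It is therefore at most $\sqrt{\epsilon_*}$ for small $\epsilon_*$.

*(ii) Lower bound on the dissipation.* We have
$$W(\mu)\le\mathbb E\ell+D\epsilon\le D\,\mathbb P(\ell>\Lambda)+K\Lambda\le\tfrac43D\,\mathcal D+K\Lambda.$$
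Thus, for small $\epsilon_*$ and uniformly in $\mu$,
$$m\mathcal D\ge\Gamma(W(\mu))-\kappa.\tag{17}$$

Under Assumption 2, let $K'$ denote constants that may also depend on $\mu^*$. Morrey's inequality on the convex body $S$ and the bound $|\nabla g|\le1$ give
$$\operatorname{osc}_Sg\le K'\|\nabla g\|_{L^{d+1}(S)}\le K'\|g\|_*^{2/(d+1)}\le K'\mathcal D^{1/(d+1)}.$$
If $\mu$ is supported in $S+B_\epsilon$, then
$$\mathbb E\ell\le\Lambda+\mathbb E\Delta_g+(\operatorname{osc}_Sg+\epsilon)\,\mathbb P(\ell>\Lambda)\le K'\big(\mathcal D^{(d+2)/(d+1)}+\Lambda\big).$$
This proves (17) with $\Gamma(y)=\alpha'y^{(d+1)/(d+2)}$, where $\alpha'$ does not depend on $n$ or $\kappa$.

*(iii) Averaging.* Let $n_1=1$, $n_{j+1}=n_j'$ and $J=\lceil1/\kappa\rceil$. Define
$$\mathcal F=\frac1J\sum_{j=1}^J\mathcal F_{n_j}.$$
The intervals $(n_j\epsilon_*,n_{j+1}\epsilon_*]$ are disjoint, so the corresponding probabilities $\pi$ sum to at most one. For $\epsilon_*$ small enough for all $J$ functionals, (16) and (17) give
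$$\mathcal F(\mu^+)\le\mathcal F(\mu)-\epsilon\,\Gamma(W(\mu))+K\kappa\epsilon.$$
Choose $\kappa$ with $K\kappa\le\eta$. ∎

### B.3 Proof of Theorem 2

*(a)* Apply Theorem 3 with tolerance $\alpha\eta/2$, for all $\epsilon_*\le\bar\epsilon$. At stage $k$, use the functional for the value $\epsilon_*=2^{-j}\bar\epsilon$ with $\epsilon_k\in(\epsilon_*/2,\epsilon_*]$. Let $f_k$ be its value at $\mu_k$. Then
$$f_{k+1}\le(1-\alpha\epsilon_k)f_k+\alpha\epsilon_k\big(\eta/2+\sqrt{\bar\epsilon}\big)+e_k,$$
where $e_k=2\sqrt{\epsilon_*}$ if the functional changes after stage $k$, and $e_k=0$ otherwise. The step sizes are nonincreasing, so each value of $j$ is left at most once. Hence $\sum_ke_k\le7\sqrt{\bar\epsilon}$. Iterating gives
$$W(\mu_k)\le\exp\Big(-\alpha\sum_{i<k}\epsilon_i\Big)W(\mu_0)+\eta/2+10\sqrt{\bar\epsilon}.$$
Take $10\sqrt{\bar\epsilon}\le\eta/2$.

*(b)* For each $\eta$, apply (a) from a stage at which $\epsilon_k\le\bar\epsilon$. This gives $\limsup_kW(\mu_k)\le\eta$.

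*(c)* The convex set $S+B_\epsilon$ is invariant, because a new position lies on $[X,Y]$ or within $\epsilon$ of $Y\in S$. Put $\vartheta=1/(d+2)$. Apply the second form of Theorem 3 with $\epsilon_*=\epsilon$ and tolerance $\Gamma(\eta)/2$, and assume $2\sqrt\epsilon\le\eta$.

Let $f_k=\mathcal F(\mu_k)+\sqrt\epsilon\ge0$. As long as $W(\mu_k)>\eta$, we have $f_k\le2W(\mu_k)$, and so
$$f_{k+1}\le f_k-\tfrac14\alpha'\epsilon f_k^{1-\vartheta}.$$
By concavity,
$$f_{k+1}^\vartheta\le f_k^\vartheta-\tfrac14\vartheta\alpha'\epsilon.\tag{18}$$
This can continue for at most $4(2W(\mu_0))^\vartheta/(\vartheta\alpha'\epsilon)$ stages. ∎

### B.4 Proof of Theorem 4

Condition on the past, and let $\mu=\hat\mu_k$. The new positions are independent, and $\mathbb E\hat\mu_{k+1}=\mu^+$. We compare the values of each functional $\mathcal F_n=V+\Theta H$ of Section B.2 at these two measures. Put $\hat\rho=\hat\mu_{k+1}*G$ and $\rho^+=\mu^+*G$. The hypothesis on $N$ gives $Nr^d\ge M^d$.

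Since $\Phi''\le1/L$ and $\mathbb E\hat\rho=\rho^+$, independence yields
$$\Theta\big(\mathbb EH(\hat\mu_{k+1})-H(\mu^+)\big)\le\frac\Theta{2L}\mathbb E\|\hat\rho-\rho^+\|_2^2\lesssim\frac{\kappa^{-7}M^2\epsilon_*}{LNr^d}\lesssim\kappa\epsilon.$$

For $V$, introduce the flux
$$\hat\jmath=\frac1N\sum_iv_i\int_0^{\epsilon U_i}G(\cdot-x_i-tv_i)\,dt.$$
For every $g\in\mathrm{Lip}_c$, we have $\int g(\hat\rho-\rho^+)=\int\nabla g\cdot(\hat\jmath-\mathbb E\hat\jmath)$. By (4),
$$V(\hat\mu_{k+1})-V(\mu^+)\le K\|\hat\jmath-\mathbb E\hat\jmath\|_1.$$
Let $\bar\rho=\epsilon^{-1}\int_0^\epsilon\rho_t\,dt$. Independence gives the pointwise bound
$$\mathbb E|\hat\jmath-\mathbb E\hat\jmath|^2\le\frac{\epsilon^2\|G\|_\infty}N\,\bar\rho.$$
The density $\bar\rho$ has a bounded moment of order $d+1$, so $\int\sqrt{\bar\rho}\lesssim1$ by the Cauchy–Schwarz inequality. Therefore
$$\mathbb EV(\hat\mu_{k+1})-V(\mu^+)\lesssim\epsilon(Nr^d)^{-1/2}\le\kappa\epsilon.$$

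After decreasing $\kappa$ by a constant factor, inequality (7) thus holds with $\mathbb E[\mathcal F(\hat\mu_{k+1})\mid\text{past}]$ on its left side. Taking expectations in the proof of Theorem 2(a) gives the first assertion.

Under Assumption 2, Jensen's inequality gives (18) in conditional expectation at every stage before the first one with $W(\hat\mu_k)\le\eta$. Summing up to this stopping time gives the second assertion. ∎
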